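# Locational information in the residual spectrum for noisy matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual spectral matching judges a completed matrix by the singular values of its residual matrix, on the premise that they record where the residuals are as well as how large they are. We ask whether the singular values can tell the residuals of a wrong fit from the same residuals shuffled. For Gaussian noise and weak low-rank errors with random sign factors, we find the optimal power among all spectral tests that are stable at the scale of the singular value spacing. This power is a staircase in the observation probability $p$, with drops at $p=n^{-1/2},n^{-2/3},n^{-3/4},\dots$. With polylogarithmically many observations per row no power remains: the two spectra can be coupled within root mean square distance $o(1/n)$. The loss can be repaired. Calibrating the spectrum against sign flips of the residuals recovers the power of the likelihood ratio test throughout this range of $p$.

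## 1. Introduction

### 1.1 Literature review

Chen and Yao (2024) proposed to complete a matrix by matching the singular values of the residual matrix to those of sparse Gaussian noise. They argue that this criterion uses the locations of the residuals, which least squares ignores, and they prove error bounds of minimax order. Such bounds do not measure how much locational information the spectrum holds.

For fully observed Gaussian matrices the question is well understood. A strong low-rank perturbation creates an outlier (Benaych-Georges and Nadakuditi, 2012). Below that threshold, linear spectral statistics attain the power of the likelihood ratio test (Onatski, Moreira and Hallin, 2013; Jung, Chung and Lee, 2023). For non-Gaussian noise, the recent preprint arXiv:2612.27413 combines them with entrywise statistics.

For sparse data, the closest work is Banerjee and Ma (2017) on stochastic block models. They relate Chebyshev polynomials of the adjacency matrix to signed cycles, state that a linear spectral statistic is optimal when $n^2p^3\to\infty$, and use odd cycles in sparser graphs. They give no upper bound specific to spectral tests, and a rectangular matrix has no odd cycles.

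Central limit theorems for sparse matrices describe the leading fluctuation of a linear spectral statistic (Shcherbina and Tirozzi, 2012; Wang, Pan and Jiang, 2026). That fluctuation has order $p^{-1/2}$, whereas a weak perturbation has an effect of order one. Zhu and Zhu (2024) found transitions at $np=n^{1/k}$ in the variances of traces of uncentered adjacency matrices. Lee (2021) and Huang and Yau (2022) identified a hierarchy of tree-like fluctuations at the spectral edge. These results do not determine what a test based on the whole spectrum can detect.

### 1.2 Different perspective from shuffled residuals

Permute all entries of the residual matrix at random. This keeps every numerical feature of the residuals, including their sum of squares, and destroys their locations. We measure the locational information in a statistic by its power to detect whether this permutation has been applied.

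View rows and columns as vertices and observed entries as edges. The information in the full residual matrix is then carried by cycles of lengths $4,6,8,\dots$. We show that a cycle of length $2k$ acts on the spectrum in the same way as a star with $k$ doubled edges. The stars carry no signal, and they mask the cycles when $(np)^k\ll n$.

### 1.3 Our contributions and paper organization

The contributions are three-fold. First, we bound the power of every stable spectral test, linear or not. When $np=n^{o(1)}$ the bound equals the level of the test. Second, we construct polynomial statistics that attain the bound on every step of the staircase. Third, we show that sign-flip calibration recovers all the lost power. Sign flips were used by Hong, Sheng and Dobriban (2020) to select components above the noise level. The new point here is their exact optimality below that level, in regimes where the spectrum alone is suboptimal.

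Section 2 gives the model and an example. Section 3 defines the tests and Section 4 states the results. Section 5 evaluates the limiting powers, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Preliminary and motivation

### 2.1 Settings and notations

We observe $Y=P_\Omega(M_0+H)\in\mathbb R^{m\times n}$. The mask $\Omega$ has independent Bernoulli$(p)$ entries, and $P_\Omega$ sets unobserved entries to zero. The noise $H=\sigma g$ is independent of $\Omega$. Put $N=\sqrt{mn}$ and $d=Np$. A prime denotes transposition, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Let $M$ be a candidate completion whose error is
$$
M_0-M=\frac{\sigma}{\sqrt d}\,U\operatorname{diag}(\theta_1,\dots,\theta_r)V'.
$$
Here $U\in\{\pm1\}^{m\times r}$ and $V\in\{\pm1\}^{n\times r}$ are uniform, and independent of each other and of $(\Omega,H)$. Write $\vartheta_k=\sum_l\theta_l^{2k}$. Then $\|M_0-M\|_F^2\sim\vartheta_1\sigma^2N/p$, which is the order of the minimax risk. In this normalization the outlier threshold of the fully observed model is $\theta_l=1$.

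The normalized residual matrix $X=(Y-P_\Omega(M))/(\sigma\sqrt d)$ has entries
$$
X_e=d^{-1/2}\,\Omega_e\big(g_e+d^{-1/2}\langle\theta,\epsilon_e\rangle\big),\qquad e=(i,j),\tag{1}
$$
with labels $\epsilon_{ij}=(U_{il}V_{jl})_{l\le r}$. Let $\mathbb P_1$ denote this model. Let $\mathbb P_0$ denote (1) with independent uniform labels $\epsilon_e\in\{\pm1\}^r$. The data are $(\Omega,X)$.

Lemma 4.1 shows that $\mathbb P_0$ is asymptotically the law of the shuffled residuals. It is also exactly the law of the residuals of a *correct* fit under slightly different i.i.d. sub-Gaussian noise.

We write $s=(s_1\ge\dots\ge s_n)$ for the singular values of $X$, and $\nu=\mathbb E_0X_e^2=(1+\vartheta_1/d)/N$. For $k\ge2$ define
$$
C_k=\sum_\gamma\prod_{e\in\gamma}X_e,\qquad Z_k=d^{-k}\sum_\gamma\prod_{e\in\gamma}\Omega_eg_e,
$$
where $\gamma$ runs over the cycles of length $2k$ in the complete bipartite graph $K_{m,n}$. Finally, put
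$$
\tau_{K,J}^2=\sum_{k=K+1}^J\frac{\vartheta_k^2}{2k},\qquad \tau_K=\tau_{K,\infty}.
$$

### 2.2 A motivating example: the fourth moment

Expanding the trace gives
$$
\begin{aligned}
\sum_a\big(s_a^4-2(m+n)\nu s_a^2\big)=4C_2&+\sum_i\big(\|X_{i\cdot}\|^2-n\nu\big)^2+\sum_j\big(\|X_{\cdot j}\|^2-m\nu\big)^2\\
&-\sum_eX_e^4-mn(m+n)\nu^2 .
\end{aligned}\tag{2}
$$
The signal is in $C_2$, whose mean moves by about $\vartheta_2/4$ and whose standard deviation is about $1/2$. The row and column sums fluctuate on the scale $\sqrt n/d$, so they hide $C_2$ once $d^2\ll n$.

One might hope to cancel these sums with other functions of $s$. Theorem 4.1 shows that no stable function can do so. However, they are unchanged by sign flips of the entries, and this suggests the remedy.

## 3. Methodology and algorithm

### 3.1 Spectral tests

For $\delta\in(0,1)$ and $x\in\mathbb R^n$ let
$$
\|x\|_\delta=n^{1/2}\|x\|_2+n^{1-\delta}\|x\|_\infty .
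$$

**Definition 3.1.** A sequence of tests $\phi_n(s,\Omega)\in[0,1]$ is *stable* if, for some $\delta\in(0,1)$ and $C<\infty$,
$$|\phi_n(s,\Omega)-\phi_n(\tilde s,\Omega)|\le C\|s-\tilde s\|_\delta\quad\text{for all } n,s,\tilde s,\Omega.$$

A stable test may use the mask and all model parameters arbitrarily. It must only ignore perturbations that move the singular values by $o(1/n)$ in root mean square and by $o(n^{\delta-1})$ individually. The average spacing has order $1/n$.

Examples are Lipschitz functions of $n^{2/3}s_1$, and of $\sum_af_n(s_a)$ for uniformly Lipschitz $f_n$, with any centering. A sharp threshold on such a statistic can be approximated by stable tests whenever its limiting null law has no atom at the threshold.

The optimal statistics use Chebyshev polynomials with sparsity corrections of all orders. Define formal power series in $t^2$ by
$$
\mu=\sum_{l\ge1}t^{2l}\,\mathbb E_0\operatorname{tr}(X'X)^l,\qquad b_1=\frac1{1-t^2\nu(n+\mu)},\qquad b_2=\frac1{1-t^2\nu(m+\mu)},\qquad w=t^2b_1b_2 .
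$$
Since $w=t^2+O(t^4)$, every series in $t^2$ can be re-expanded in $w$. Writing $[w^k]$ for the coefficient of $w^k$, set
$$
q_k(x)=-\tfrac12[w^k]\log(1-t^2x),\qquad T_k=\sum_aq_k(s_a^2),\qquad S_{K,J}=\sum_{k=K+1}^J\vartheta_k(T_k-\mathbb E_0T_k).\tag{3}
$$
The polynomial $q_k$ has degree $k$, and $4T_2$ is the left side of (2).

### 3.2 Sign-flip algorithm

Let $\mathsf T_k$ be the Chebyshev polynomial of the first kind and let $c=(m+n)/N$. For a matrix $A\ne0$ with singular values $s_a(A)$ put
$$
\widehat S_J(A)=\sum_{k=2}^J\frac{\vartheta_k}{k}\sum_{a=1}^n\mathsf T_k\!\left(\frac12\Big(\frac{Ns_a(A)^2}{\|A\|_F^2}-c\Big)\right),
$$
and let $\widehat S_J(0)=0$. This statistic requires neither $\sigma$ nor $p$.

**Algorithm 1** (Sign-flip spectral test).

1. Form the residual matrix $A=Y-P_\Omega(M)$.
2. Generate $A_1,\dots,A_\ell$ by multiplying the entries of $A$ by independent uniform signs.
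3. Reject if $1+\#\{b:\widehat S_J(A_b)\ge\widehat S_J(A)\}\le\alpha(\ell+1)$.

## 4. Theoretical results

The following assumptions hold throughout, unless stated otherwise.

**Assumption 1.** The $g_e$ are independent standard Gaussian variables.

**Assumption 2.** We have $n/m\to\rho\in(0,1)$. The rank $r$ and the numbers $\theta_1,\dots,\theta_r\in(0,1)$ are fixed.

**Assumption 3.** We have $\log^{42}n\le d=o(n)$.

The exponent 42 is not optimized. The lower bound has the same form as the sampling condition of Chen and Yao (2024).

### 4.1 Information in the full residual matrix

**Lemma 4.1.** *Draw $(\Omega,X)$ from $\mathbb P_1$ and permute the $mn$ pairs $(\Omega_e,X_e)$ uniformly at random. The resulting law is within $O(\sqrt p)$ of $\mathbb P_0$ in total variation.*

Let $L_n$ be the likelihood ratio of the data. Let $\zeta_k\sim N(0,1/(2k))$, $k\ge2$, be independent, and put
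$$
\Lambda_{K,J}=\exp\Big(\sum_{k=K+1}^J\vartheta_k\zeta_k-\tfrac12\tau_{K,J}^2\Big).
$$

**Lemma 4.2.** *Under $\mathbb P_0$, the sequence $L_n$ is uniformly integrable, $C_k=Z_k+o_P(1)$, and*
$$(L_n,Z_2,Z_3,\dots)\Rightarrow(\Lambda_{1,\infty},\zeta_2,\zeta_3,\dots).$$
*Under $\mathbb P_1$, $(C_k)_k\Rightarrow(\zeta_k+\vartheta_k/(2k))_k$.*

Thus $\mathbb P_1$ is contiguous to $\mathbb P_0$, and the best asymptotic power of any level $\alpha$ test is $\Phi(\tau_1-z_\alpha)$. Lemma 4.2 is a benchmark of a known type (Aizenman, Lebowitz and Ruelle, 1987; Janson, 1995; Banerjee, 2018). We prove it in the form we need.

### 4.2 Statistical limits of the residual spectrum

The key step is to find a direction in which the noise can move so that $Z_k$ changes at unit speed while the spectrum barely moves. Gradients are taken with respect to $g$.

**Lemma 4.3.** *Let $k\ge2$ and $d^k=o(n)$. There is a linear combination $\Gamma_k(\Omega,g)$ of Hermite products of total degree $2k$ in the observed $g_e$ with the following properties.*

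*(a) $\Gamma_k-Z_k\to0$ and $\|\nabla\Gamma_k-\nabla Z_k\|_2\to0$ in $L^2$.*

*(b) Let $\dot s$ be the right derivative at $t=0$ of $s$ along $g+t\nabla\Gamma_k$. For every $\delta\in(0,1)$ and every compact interval $I\subset(0,\infty)$,*
$$\mathbb E_0\big[\mathbf 1\{s\in I^n\}\|\dot s\|_\delta\big]\to0 .$$

**Theorem 4.1.** *Let $K\ge1$ and $d^K=o(n)$. Every stable sequence of tests with $\limsup\mathbb E_0\phi_n\le\alpha$ satisfies*
$$
\limsup\mathbb E_1\phi_n\le\Phi(\tau_K-z_\alpha).
$$

When $d$ is subpolynomial, this holds for every $K$.

**Corollary 4.1.** *Suppose $d=n^{o(1)}$ and fix $\delta\in(0,1)$. The spectra $s^{(0)}$ under $\mathbb P_0$ and $s^{(1)}$ under $\mathbb P_1$ can be coupled, with the same mask, so that*
$$
\Big(\frac1n\sum_a\big(s_a^{(1)}-s_a^{(0)}\big)^2\Big)^{1/2}=o_P(n^{-1}),\qquad \max_a\big|s_a^{(1)}-s_a^{(0)}\big|=o_P(n^{\delta-1}).
$$

**Remark 4.1.** The loss of Chen and Yao has the form $\mathcal L=\sum_a\omega_a(s_a/\hat s-\hat\lambda_a)^2$. Here the weights sum to one, $\hat\lambda$ is a bounded reference spectrum, and $\hat s=\sum s_a/\sum\hat\lambda_a$, with both sums over the middle third of the indices. On $I^n$, the statistic $n^{1-\delta}\mathcal L^{1/2}$ is uniformly Lipschitz for $\|\cdot\|_\delta$, whatever the weights. So is $n\mathcal L^{1/2}$ when $\max_a\omega_a=O(1/n)$.

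The results above therefore apply to their criterion at these resolutions. This does not contradict their error bounds, since our errors have the same order as those bounds.

### 4.3 Optimal spectral tests

Let $|X|$ denote the matrix of absolute values of the entries.

**Lemma 4.4.** *For each fixed $k\ge2$,*
$$
\operatorname{Var}_0(T_k-C_k)\le C\Big(\frac n{d^k}+\frac1d\Big),\qquad \mathbb E_0\operatorname{Var}_0\big(T_k-C_k\,\big|\,|X|\big)\le\frac Cd .
$$

The first inequality shows that every cycle length not excluded by Theorem 4.1 can be read from the spectrum, away from the transition points.

**Theorem 4.2.** *Let $K\ge1$ and $d^{K+1}/n\to\infty$. For fixed $J>K$, the test $\mathbf 1\{S_{K,J}>\tau_{K,J}z_\alpha\}$ has asymptotic level $\alpha$ and asymptotic power $\Phi(\tau_{K,J}-z_\alpha)$. Consequently, if*
$$
n^{-K/(K+1)}\ll p\ll n^{-(K-1)/K},
$$
*then the supremum of the asymptotic power over stable level $\alpha$ tests equals*
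$$
\Phi\left(\Big(\sum_{k>K}\frac{(\sum_l\theta_l^{2k})^2}{2k}\Big)^{1/2}-z_\alpha\right).\tag{4}
$$

The first drop occurs at $p\asymp n^{-1/2}$. This is earlier than the condition $n^2p^3\to\infty$ of Banerjee and Ma (2017) would suggest, because of the row and column terms in (2). We do not use their results.

The second inequality in Lemma 4.4 has no term $n/d^k$, and this gives the remedy.

**Theorem 4.3.** *(a) Suppose only that $M=M_0$ and that, given $\Omega$, the entries of $H$ are independent and symmetric. Then Algorithm 1 rejects with probability at most $\alpha$, for all $m$, $n$ and $\Omega$.*

*(b) Under Assumptions 1–3, with $J\ge2$ fixed and $\ell\to\infty$, its power under $\mathbb P_1$ converges to $\Phi(\tau_{1,J}-z_\alpha)$. As $J\to\infty$, this increases to the likelihood ratio power $\Phi(\tau_1-z_\alpha)$.*

**Remark 4.2.** The gap grows with the rank. Take all $\theta_l=\theta$, let $n\to\infty$, and then let $r$ be large. Then $\tau_K\asymp1$ exactly when $\theta^2\asymp r^{-1/(K+1)}$. Within this family, the smallest squared Frobenius error that the spectrum detects on step $K$ has order
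$$r^{K/(K+1)}\sigma^2N/p .$$
Algorithm 1 detects order $r^{1/2}\sigma^2N/p$ on every step.

## 5. Numerical results

Table 1 evaluates the limiting formula (4). It is not a simulation. The first column of powers is also the limiting power of Algorithm 1 in every regime.

**Table 1.** Optimal power of stable spectral tests for $\alpha=0.05$, $\theta_1=\dots=\theta_r=0.8$ and $p=n^{-a}$.

| Rank | $0<a<\frac12$ | $\frac12<a<\frac23$ | $\frac23<a<\frac34$ | $\frac34<a<\frac45$ | $np=n^{o(1)}$ |
|---|---|---|---|---|---|
| $r=5$ | 0.33 | 0.16 | 0.10 | 0.08 | 0.05 |
| $r=10$ | 0.78 | 0.36 | 0.18 | 0.11 | 0.05 |
| $r=20$ | 1.00 | 0.83 | 0.42 | 0.21 | 0.05 |

## 6. Discussion

For the weak errors studied here, the residual spectrum retains all locational information when $p\gg n^{-1/2}$. It loses one cycle length at each further threshold. The loss disappears when the reference spectrum is built from sign flips of the residuals instead of independent noise.

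Several questions remain open. The upper bound concerns stable tests, and we do not prove it for arbitrary measurable functions of the exact spectrum. At a transition $d^k\asymp n$, our results only place the power between the two adjacent steps. We do not treat non-Gaussian noise, the case $\rho=1$, or candidates fitted on the entries being tested. Finally, errors with unequal row norms also change the row variances of the residuals, and the spectrum may detect that change.

## Appendix: Proofs

Constants may depend on all fixed parameters, including fixed degrees and moment orders. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Except in Section A.2 and where stated, we work under $\mathbb P_0$.

### A.1 Preliminary estimates

The $X_e$ are i.i.d. and symmetric. They satisfy $\mathbb E|X_e|^j\le Cn^{-1}d^{1-j/2}$ for $j\ge2$, and $\max_e|X_e|\le d^{-1/2}\log n$ w.o.p. Let
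$$W=\begin{pmatrix}0&X\\X'&0\end{pmatrix}=\sum_eX_eE_e,$$
where $E_e$ is the adjacency matrix of the edge $e$. The indices $x,y,u,v$ of $W$ are vertices, and the *side* of a vertex is 1 for a row and 2 for a column. A superscript $(S)$ means that the vertices in $S$ are deleted.

**Lemma A.1.** *W.o.p. $\|W\|\le C$. There is a compact interval $I_0\subset(0,\infty)$ with $\mathbb P_0(s\in I_0^n)\to1$.*

*Proof.* All degrees of $\Omega$ are at most $Cd$ w.o.p. The part of (1) containing the labels then has bounded norm. For the Gaussian part we use Bandeira and van Handel (2016, Theorem 3.1):
$$\mathbb E\|(a_{ij}g_{ij})\|\le C\Big(\max_i\|a_{i\cdot}\|_2+\max_j\|a_{\cdot j}\|_2+\max|a_{ij}|\sqrt{\log n}\Big).$$
Apply this given $\Omega$, followed by Gaussian concentration with Lipschitz constant $d^{-1/2}$.

For the lower bound we use Götze and Tikhomirov (2022, Theorem 1.2). It concerns Bernoulli-masked i.i.d. standardized entries with bounded fourth moment, whose law may depend on $n$. If $n/m\to\rho<1$ and $mp\ge\log^2m$, it gives, in our normalization, $\mathbb P(s_n\le c_0)\le o(1)+\mathbb P(s_1>C)$ for some $c_0>0$. ∎

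Let $G=(W-z)^{-1}$, and let $\mathfrak m_1,\mathfrak m_2$ be the averages of $G_{xx}$ over the two sides. Put
$$\eta=n^{-1}\log^{40}n,\qquad\Psi=\log^{-14}n .$$
The next lemma is a weak local law, proved by the continuity method of Erdős, Knowles, Yau and Yin (2013). We do not need the limits of $\mathfrak m_1$ and $\mathfrak m_2$.

**Lemma A.2.** *Uniformly for $z=\lambda+\mathrm i\eta$ with $\lambda$ in a compact subset of $(0,\infty)$, w.o.p.*
$$|\mathfrak m_1|+|\mathfrak m_2|\le C,\qquad \max_{x,y}\big|G_{xy}-\mathbf 1_{x=y}\,\mathfrak m_{\operatorname{side}(x)}\big|\le C\Psi .$$

*Proof.* Let the numbers $f_u,f_{uv}$ be independent of the edges at $x$, and put $\langle f\rangle^2=n^{-1}\sum|f_u|^2+d^{-1}\max|f_u|^2$. Bernstein's inequality gives, w.o.p.,
$$\sum_uW_{xu}^2|f_u|^2\le C\langle f\rangle^2\log^4n,\qquad\Big|\sum_u(W_{xu}^2-\nu)f_u\Big|\le C\langle f\rangle\log^2n,$$
where $u$ runs over the side opposite to $x$. Condition on the absolute values of the entries, and apply the Hoeffding and Hanson–Wright inequalities to their signs. Together with the first bound, this gives w.o.p.
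$$\Big|\sum_uW_{xu}f_u\Big|\le C\langle f\rangle\log^3n,\qquad\Big|\sum_{u\ne v}W_{xu}W_{xv}f_{uv}\Big|\le C\max_u\langle f_{u\cdot}\rangle\log^6n .$$

For $\operatorname{Im}z\in[\eta,1]$, let $\Xi_\kappa(z)$ be the event that $|G_{xx}|\ge1/\kappa$ and $|G_{xy}|\le\kappa$ for all $x,y$. On $\Xi_{2\kappa}(z)$ the entries $G^{(x)}_{uv}=G_{uv}-G_{ux}G_{xv}/G_{xx}$ are bounded. The Ward identity $\sum_v|G^{(x)}_{uv}|^2=\operatorname{Im}G^{(x)}_{uu}/\operatorname{Im}z$ then gives $\langle G^{(x)}_{u\cdot}\rangle\le C\log^{-20}n$. Now use
$$G_{xy}=-G_{xx}\sum_uW_{xu}G^{(x)}_{uy}\quad(x\ne y),\qquad 1/G_{xx}=-z-\sum_{u,v}W_{xu}W_{xv}G^{(x)}_{uv}.$$
Let $a=n/N$. W.o.p. on $\Xi_{2\kappa}(z)$, the off-diagonal entries are $O(\Psi)$, and for rows $i$ and columns $j$,
$$1/G_{ii}=-z-a\mathfrak m_2+O(\Psi),\qquad 1/G_{jj}=-z-a^{-1}\mathfrak m_1+O(\Psi).$$
Hence $G_{xx}=\mathfrak m_{\operatorname{side}(x)}+O(\Psi)$.

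With $\pi=\mathfrak m_1\mathfrak m_2$, these equations give $-z\mathfrak m_1=1+a\pi+o(1)$ and $-z\mathfrak m_2=1+\pi/a+o(1)$. Their product is a quadratic equation that bounds $|\pi|$ independently of $\kappa$ for large $n$. Since $|z|$ is bounded below, the same follows for $|\mathfrak m_1|$, $|\mathfrak m_2|$ and $|1/G_{xx}|$. Thus, for a large fixed $\kappa$, $\Xi_{2\kappa}(z)$ implies $\Xi_\kappa(z)$ w.o.p.

At $\operatorname{Im}z=1$, the event $\Xi_\kappa$ holds w.o.p. by Lemma A.1. Decrease $\operatorname{Im}z$ to $\eta$ in steps of at most $n^{-3}$. Each step changes the entries of $G$ by at most $1/n$, so a union bound finishes the proof. ∎

### A.2 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* After the permutation, the mask and the Gaussian variables keep their law and are independent of the permuted labels. Given $U,V$, the observed labels are a sample of size $|\Omega|$ without replacement from $mn$ labels of $2^r$ kinds. Such a sample is within $2^{r+1}|\Omega|/(mn)$ in total variation of a sample with replacement (Diaconis and Freedman, 1980).

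For $S\subset\{1,\dots,r\}$ write $U_i^S=\prod_{l\in S}U_{il}$. The label frequencies have Fourier coefficients $(\sum_iU_i^S)(\sum_jV_j^S)/(mn)$. Their $\chi^2$ divergence from the uniform law therefore has mean $(2^r-1)/(mn)$. The sample with replacement thus has mean Kullback–Leibler divergence at most $2^rp$ from a uniform sample. Pinsker's inequality concludes the proof. ∎

*Proof of Lemma 4.2.* **Step 1: cycle moments.** Expand $\mathbb E\prod_iZ_{k_i}$. A term vanishes unless every edge is covered at least twice. A shape of the union graph with $\mathsf v$ vertices and $\mathsf e$ edges contributes $O(n^{\mathsf v-\mathsf e}d^{\mathsf e-\sum k_i})$, where $\mathsf v\le\mathsf e\le\sum k_i$. Only vertex-disjoint unions of doubled cycles survive. There are $(1+o(1))N^{2k}/(2k)$ cycles of length $2k$, so $(Z_k)\Rightarrow(\zeta_k)$.

The same count applies to the first two moments of $\langle\nabla Z_k,\nabla Z_j\rangle$. This is a sum over pairs of cycles sharing an edge, and in a surviving shape the two cycles of such a pair coincide. Therefore
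$$\langle\nabla Z_k,\nabla Z_j\rangle\to\mathbf 1_{j=k}\quad\text{in }L^2.\tag{5}$$

The count also applies under $\mathbb P_0$ to the statistics $C_k$ of two independent sign flips of $X$. A cycle paired across the two flips has mean zero, so the two limits are independent. By a second moment computation (Hoeffding, 1952),
$$\text{the law of }(C_k)_{k\le J}\text{ given }|X|\text{ converges in }\mathbb P_0\text{-probability to that of }(\zeta_k)_{k\le J}.\tag{6}$$

**Step 2: the shift.** Under $\mathbb P_1$, condition on $U,V$ and write $X_e=\xi_e+\langle\theta,\epsilon_e\rangle/N$. Under $\mathbb P_0$ put $\xi_e=X_e$. In both cases the $\xi_e$ are independent and centered, and $\mathbb E(\xi_e-d^{-1/2}\Omega_eg_e)^2\le C/(nd)$.

Expand $C_k$. By orthogonality of distinct cycles, the part containing only $\xi$ factors is $Z_k+O_{L^2}(d^{-1/2})$. Under $\mathbb P_1$ the part with no $\xi$ factor is $\operatorname{tr}(D'D)^k/(2k)+O(1/n)$, where $D=U\operatorname{diag}(\theta)V'/N$. It converges to $\vartheta_k/(2k)$ in probability.

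In a mixed term the $\xi$ factors form a forest with $\mathsf e\ge1$ edges and $\mathsf v\ge\mathsf e+1$ vertices. Its total coefficient is $O(n^{\mathsf e-\mathsf v})$. Each forest shape thus contributes variance $O(n^{\mathsf v}n^{2(\mathsf e-\mathsf v)}n^{-\mathsf e})=O(1/n)$. This proves both claims about $C_k$.

**Step 3: the second moment.** Choose $c_1>0$ with $(1+c_1)\max_l\theta_l<1$. Let $\widetilde L_n$ be the part of the mixture $L_n$ on which $\|U'U/m\|$ and $\|V'V/n\|$ are at most $1+c_1$. Then $\mathbb E_0|L_n-\widetilde L_n|\to0$.

Let $f_\epsilon$ be the $N(d^{-1/2}\langle\theta,\epsilon\rangle,1)$ density, let $f$ be its average over $\epsilon$, and put $\kappa(\epsilon,\tilde\epsilon)=\int f_\epsilon f_{\tilde\epsilon}/f-1$. This kernel has mean zero in each argument, and $d\,\kappa(\epsilon,\tilde\epsilon)\to\langle\theta,\epsilon\rangle\langle\theta,\tilde\epsilon\rangle$. Hence
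$$d\,\kappa=\sum_{S,T\ne\emptyset}\beta_{ST}\,\epsilon^S\tilde\epsilon^T,$$
where $\beta_{\{l\}\{l'\}}\to\theta_l\theta_{l'}$ and all other coefficients tend to zero. Let $(\tilde U,\tilde V)$ be an independent copy of $(U,V)$, and let $\mathcal T$ be its truncation event. Then
$$\mathbb E_0\widetilde L_n^2\le\mathbb E\Big[\mathbf 1_{\mathcal T}\prod_e\big(1+p\kappa(\epsilon_e,\tilde\epsilon_e)\big)\Big].\tag{7}$$

Put $\mathsf a_{ST}=m^{-1/2}\sum_iU_i^S\tilde U_i^T$, and define $\mathsf b_{ST}$ likewise from $V$. The product in (7) is at most $\exp(\sum\beta_{ST}\mathsf a_{ST}\mathsf b_{ST})$. It equals this exponential times $\exp(-\vartheta_1^2/2+o_P(1))$.

Given $(\tilde U,\tilde V)\in\mathcal T$, the vectors $(\mathsf a_{\{l\}\{l'\}})$ and $(\mathsf b_{\{l\}\{l'\}})$ are independent and sub-Gaussian with variance proxy $1+c_1$. For such vectors, Gaussian linearization gives
$$\mathbb E\exp\Big(\sum_i\beta_i\mathsf a_i\mathsf b_i\Big)\le\prod_i\big(1-(1+c_1)^2\beta_i^2\big)^{-1/2}.$$
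So the singleton part of the exponential is bounded in $L^{1+c_1}$. Each other factor is bounded in every $L^j$ for large $n$, since it involves normalized sums of independent signs and $\beta_{ST}\to0$. By Hölder's inequality, the integrand in (7) is uniformly integrable. The central limit theorem now gives
$$\limsup\mathbb E_0\widetilde L_n^2\le e^{-\vartheta_1^2/2}\prod_{l,l'}(1-\theta_l^2\theta_{l'}^2)^{-1/2}=e^{\tau_1^2}.$$

**Step 4: identification.** By Step 3, $L_n$ is uniformly integrable, and any subsequential limit $(L_\infty,\zeta)$ has $\mathbb EL_\infty^2\le e^{\tau_1^2}=\mathbb E\Lambda_{1,\infty}^2$. Steps 1 and 2 give $\mathbb E[L_\infty\mid\zeta]=\Lambda_{1,\infty}$. Hence $L_\infty=\Lambda_{1,\infty}$. ∎

### A.3 Proof of Lemma 4.3

**Step 1: construction.** A *circuit* is a multigraph of one of two types. It is either a cycle of length $2k$, or a star with one row vertex, $k$ column vertices and every edge doubled. Its $2k$ edges, counted with multiplicity and regarded as distinct, are its *steps*.

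For a circuit $\gamma$, let $|\gamma|$ be its number of distinct edges and $n_\gamma$ the number of circuits of its type. Let $\operatorname{eu}(\gamma)$ be its number of Euler tours starting at a row. This is $2k$ for a cycle and $2^kk!$ for a star. Shifting a tour by one step shows that equally many tours start at a column.

Put $h_\gamma=\prod\Omega_eg_e$ for a cycle and $h_\gamma=\prod\Omega_e(g_e^2-1)$ for a star, with products over distinct edges. Define
$$\Gamma_k=\sum_\gamma a_\gamma h_\gamma,\qquad a_\gamma=\pm\frac{d^k}{\operatorname{eu}(\gamma)\,n_\gamma\,p^{|\gamma|}},\tag{8}$$
with the plus sign for cycles and the minus sign for stars. Then $a_\gamma=(1+o(1))d^{-k}$ for cycles and $|a_\gamma|\asymp1/n$ for stars.

By orthogonality, the star part has second moment $O(n^{-2}n^{k+1}p^k)=O(d^k/n)=o(1)$. Its gradient has second moment $2k$ times as large. This proves (a).

**Step 2: reduction to a trace.** Along $g+t\nabla\Gamma_k$ the matrix $W$ becomes $W+tB$, where
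$$B=d^{-1/2}\sum_\gamma a_\gamma\sum_{f\text{ step of }\gamma}h_{\gamma\setminus f}\,E_f .$$
We call $f$ the *marked* step. In $h_{\gamma\setminus f}$ the Hermite degree on the edge of $f$ is lowered by one, and all mask factors are kept.

We have $\dot s_a=\psi_a'B\psi_a$, where the $\psi_a$ belong to an orthonormal eigenbasis of $W$ that diagonalizes the compression of $B$ to each eigenspace. As in Cipolloni, Erdős and Schröder (2021), we control these overlaps by
$$Q(\lambda)=\operatorname{tr}(\operatorname{Im}G\,B\operatorname{Im}G\,B)\ge\frac1{4\eta^2}\sum_{a:|s_a-\lambda|\le\eta}\dot s_a^2,\qquad z=\lambda+\mathrm i\eta .$$
Let $\tilde I\subset(0,\infty)$ be a compact neighborhood of $I$. On $\{s\in I^n\}$, for each integer $j\ge1$,
$$\sum_a\dot s_a^{2j}\le C\eta^{2j-1}\int_{\tilde I}Q(\lambda)^j\,d\lambda .\tag{9}$$
We prove below that, uniformly in $\lambda\in\tilde I$,
$$\mathbb EQ^j\le C_j,\qquad \mathbb EQ\le C(\Psi^3+d^{-1})\le C\log^{-42}n.\tag{10}$$
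The second bound and (9) give $\mathbb E[\mathbf 1\{s\in I^n\}\,n\|\dot s\|_2^2]\le C\log^{-2}n$. The first gives $\mathbb E[\mathbf 1\{s\in I^n\}\|\dot s\|_\infty]\le C\eta^{1-1/(2j)}$, which is $o(n^{\delta-1})$ for large $j$. Thus (10) implies (b).

**Step 3: power counting.** Expand $\mathbb EQ^j$ over tuples of $2j$ marked circuits. For each tuple, condition on all its edges being observed. This event has probability at least $n^{-C}$, so Lemma A.2 still holds w.o.p. Since always $\|G\|\le n$, exceptional events are negligible in all expectations below.

Call an edge *private* if it belongs to only one circuit of the tuple. On private edges, integrate by parts using
$$\mathbb E[\mathrm{He}_i(g_e)F]=d^{-i/2}\,\mathbb E[\partial_{X_e}^iF],\qquad\partial_{X_e}G=-GE_eG,$$
where $\mathrm{He}_i$ is the Hermite polynomial of degree $i$. What remains is a polynomial of bounded size in resolvent entries and Gaussian variables, and its expectation is $O(1)$.

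Say that a step is *counted* if it is marked or lies on a private edge. Each counted step has produced a factor $d^{-1/2}$. There are finitely many shapes of tuples, and the resulting bound for each shape factorizes over the connected components of the union graph.

Consider a component with $\mathsf v$ vertices, $\mathsf e$ distinct edges, $\mathsf c$ cycles, $\mathsf s$ stars and $\mathsf u$ counted steps. Summed over its embeddings, its weight is at most a constant times
$$n^{\mathsf v}p^{\mathsf e}\,d^{-k\mathsf c}\,n^{-\mathsf s}\,d^{-\mathsf u/2}\asymp n^{\mathsf v-\mathsf e-\mathsf s}d^{\,\mathsf x},\qquad\mathsf x=\mathsf e-k\mathsf c-\mathsf u/2 .$$
An edge $e$ contributes to $\mathsf x$ the amount
$$1-\tfrac12\#\{\text{cycles through }e\}-\tfrac12\#\{\text{counted steps on }e\}.$$
This is zero for a private edge. For a shared edge it is at most half the number of stars through $e$. Hence $\mathsf x\le k\mathsf s/2$, and since $d^k\le n$ the weight is $O(n^{\mathsf v-\mathsf e-\mathsf s/2})$.

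If $\mathsf c\ge1$, then $\mathsf v\le\mathsf e$ and the weight is $O(1)$. The same holds if $\mathsf s\ge2$, since $\mathsf v\le\mathsf e+1$. A single star has $\mathsf x=0$ and weight $O(1)$. This proves the first bound in (10).

For $j=1$, every connected pair has weight $O(1/d)$:

- Two distinct cycles have $\mathsf v\le\mathsf e-1$, and so weight $O(1/n)$.
- Two equal cycles have $\mathsf v=\mathsf e$ and $\mathsf x=-1$, because of the two marks.
- A cycle and a star have weight $O(n^{-1/2})=O(1/d)$.
- Two stars have $\mathsf x\le k-1$, using the marks if they are equal. Their weight is $O(d^{k-1}/n)=O(1/d)$.

**Step 4: cancellation between cycles and stars.** It remains to treat vertex-disjoint pairs $(\gamma,\tilde\gamma)$ in $\mathbb EQ$. The quantity $Q$ is a linear combination of four traces $\operatorname{tr}(G_1BG_2B)$ with $G_1,G_2\in\{G(z),G(\bar z)\}$. Fix one of them. All edges are now private, so by (8) the pair contributes exactly
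$$\frac{\operatorname{sign}(a_\gamma a_{\tilde\gamma})}{n_\gamma n_{\tilde\gamma}\operatorname{eu}(\gamma)\operatorname{eu}(\tilde\gamma)}\sum_{f,\tilde f}\mathbb E^+\Big[\partial^{\gamma\setminus f}\partial^{\tilde\gamma\setminus\tilde f}\operatorname{tr}(G_1E_fG_2E_{\tilde f})\Big].\tag{11}$$
Here $\mathbb E^+$ is conditional on both circuits being observed, and there is one derivative in $X$ for each unmarked step.

The derivative in (11) is a sum over all ways to arrange the $4k$ steps on a circle and orient each of them. Each term is a product of $4k$ resolvent entries, joining the head of a step to the tail of the next. One arc between the marks uses $G_1$ and the other uses $G_2$. At least two entries join the two circuits and are therefore off-diagonal. Terms with three or more off-diagonal entries contribute $O(\Psi^3)$.

Suppose a term has exactly two off-diagonal entries. Then the steps of each circuit are consecutive and form an Euler trail. All degrees in a circuit are even, so both trails are closed. These terms therefore correspond bijectively to pairs of Euler tours. If the tours start at $x\in\gamma$ and $y\in\tilde\gamma$, the term is $(G_1)_{xy}(G_2)_{xy}$ times $4k-2$ diagonal entries.

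Replace each diagonal entry by the average over its side, at a cost $O(\Psi^3)$. Then sum over the positions of the two marks. Every tour has $2k$ steps and alternates between the sides, so the result is
$$(G_1)_{xy}(G_2)_{xy}\,\pi_{\operatorname{side}(x),\operatorname{side}(y)} .\tag{12}$$
Here $\pi_{11},\pi_{12},\pi_{21},\pi_{22}$ are polynomials in $\mathfrak m_1,\mathfrak m_2$ and their conjugates. They do not depend on the types of the two circuits.

Next we remove the conditioning. Setting $\Omega_e=1$ on both circuits changes at most $4k$ entries of $X$, each by at most $\Psi$ w.o.p. Lemma A.2 holds before and after this change. By the resolvent identity, every entry of $G$ changes by $O(\Psi)$. The entry $G_{xy}$ changes by only $O(\Psi^2)$, because no modified edge joins $x$ to $y$. So (12) changes by $O(\Psi^3)$.

By exchangeability, the unconditional mean of (12) depends only on the sides of the distinct vertices $x$ and $y$. Let $\Theta=O(1)$ be the sum of these four means. Each choice of sides arises from $\operatorname{eu}(\gamma)\operatorname{eu}(\tilde\gamma)$ pairs of tours, so (11) equals
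$$\operatorname{sign}(a_\gamma a_{\tilde\gamma})\,\frac{\Theta+O(\Psi^3)}{n_\gamma n_{\tilde\gamma}} .$$
For each pair of types, a fraction $1-O(1/n)$ of all pairs is vertex-disjoint. The total is $(1-1-1+1)\Theta+O(\Psi^3+1/n)$. This proves the second bound in (10). ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* We use Gaussian integration by parts to prove asymptotic independence, as in the Malliavin–Stein method (Nourdin and Peccati, 2012; Pimentel, 2022).

Multiply $\phi_n$ by $(1-\operatorname{dist}(s,I_0^n))_+$, with the distance taken in $\|\cdot\|_\delta$. The test remains stable. By Lemma A.1 and contiguity, its level and power change by $o(1)$. It is now supported in $I^n$ for a compact interval $I\subset(0,\infty)$.

Fix $J\ge\max(K,2)$, an index $2\le k\le K$, and $f\in C_c^\infty(\mathbb R^{J-1})$. Write $Z=(Z_2,\dots,Z_J)$. Given the mask and the labels, $\Gamma_k$ is an eigenfunction of the Ornstein–Uhlenbeck operator, and $\phi_n$ is Lipschitz in $g$. Therefore
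$$2k\,\mathbb E[\Gamma_kf(Z)\phi_n]=\sum_j\mathbb E\big[\partial_jf(Z)\langle\nabla\Gamma_k,\nabla Z_j\rangle\phi_n\big]+\mathbb E\big[f(Z)\langle\nabla\Gamma_k,\nabla\phi_n\rangle\big].$$
Almost surely $|\langle\nabla\Gamma_k,\nabla\phi_n\rangle|\le C\mathbf 1\{s\in I^n\}\|\dot s\|_\delta$. Lemma 4.3 and (5) now give
$$\mathbb E\big[\big(2kZ_kf(Z)-\partial_kf(Z)\big)\phi_n\big]\to0.\tag{13}$$

Take any subsequence along which $(\phi_n,L_n,Z_2,Z_3,\dots)$ converges in law, and call the limit $(\phi,\Lambda_{1,\infty},\zeta_2,\zeta_3,\dots)$. Then $\mathbb E\phi\le\alpha$. By uniform integrability, $\mathbb E_1\phi_n\to\mathbb E[\phi\Lambda_{1,\infty}]$.

Let $\bar\phi=\mathbb E[\phi\mid\zeta_2,\dots,\zeta_J]$, and let $\varrho$ be the density of $(\zeta_2,\dots,\zeta_J)$. By (13), $\int\bar\phi\,\partial_k(f\varrho)=0$ for every $f$. So $\partial_k\bar\phi=0$ in the sense of distributions, and $\bar\phi$ does not depend on $\zeta_2,\dots,\zeta_K$. Hence
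$$\mathbb E[\phi\Lambda_{1,J}]=\mathbb E[\bar\phi\,\Lambda_{K,J}]\le\Phi(\tau_{K,J}-z_\alpha)\tag{14}$$
by the Neyman–Pearson lemma. Since $\Lambda_{1,J}\to\Lambda_{1,\infty}$ in $L^2$, the theorem follows. ∎

*Proof of Corollary 4.1.* We may now take $K=J$ in the equality in (14). It follows that $\mathbb E_1\phi_n-\mathbb E_0\phi_n\to0$ for every stable sequence. The supremum of this difference over all $[0,1]$-valued tests with Lipschitz constant one therefore tends to zero.

The mask has the same law in both models. For each of its values, apply Kantorovich–Rubinstein duality with the metric $\min(1,\|\cdot\|_\delta)$. This gives a coupling with $\mathbb E\min(1,\|s^{(1)}-s^{(0)}\|_\delta)\to0$. ∎

### A.5 Proof of Lemma 4.4

Let $R=(I-tW)^{-1}$ and $F=-\log\det(I-tW)$, regarded as formal series. Then $T_k=\frac12[w^k]F$. Write $b_x=b_{\operatorname{side}(x)}$. By definition,
$$b_x^{-1}=1-t^2\nu\sum_u\mathbb ER_{uu},$$
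where $u$ runs over the side opposite to $x$.

Bounds on series below refer to each fixed coefficient. The coefficients of $b_1$ and $b_2$ are bounded, and so are those of the changes of variable between $t^2$ and $w$. The coefficients of $R$ and of its minors have operator norm at most $(1+\|W\|)^C$. By Lemma A.1, multiplying by such a factor preserves all the $L^2$ bounds we use. The set $S$ always has bounded size.

**Step 1: diagonal entries.** Say that $\chi\in\mathcal K_l$ if $|\chi|\le C(1+\|W\|)^C$ and $\chi=\chi^\circ+\chi^\bullet$, where
$$\|\chi^\circ\|_{L^j}\le C_jd^{-l/2}\ \text{ for every }j,\qquad\|\chi^\bullet\|_{L^2}\le Cn^{-1/2}.$$
By conditioning on $\chi$, we may take both parts to be functions of $\chi$. By clipping $\chi^\circ$ to the interval between $0$ and $\chi$, we may also take both to be at most $|\chi|$ in absolute value. The identity
$$\chi_1\chi_2=\chi_1^\circ\chi_2^\circ+(\chi_1^\circ\chi_2^\bullet+\chi_1^\bullet\chi_2)$$
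then shows that $\mathcal K_l\mathcal K_{l'}\subset\mathcal K_{l+l'}$.

Put $\widetilde R_x^{(S)}=R^{(S)}_{xx}/b_x$. We claim that
$$[w^l]\widetilde R^{(S)}_x\in\mathcal K_l .\tag{15}$$
With $Sx=S\cup\{x\}$, the Schur complement formula gives
$$1/\widetilde R_x^{(S)}=1-w\sum_u(W_{xu}^2-\nu)\widetilde R_u^{(Sx)}-t^2b_x\mathcal E,$$
where
$$\mathcal E=\nu\Big(\sum_uR^{(Sx)}_{uu}-\sum_u\mathbb ER_{uu}\Big)+\sum_{u\ne v}W_{xu}W_{xv}R^{(Sx)}_{uv}.$$

By interlacing, deleting a vertex changes $\operatorname{tr}(X'X)^l$ by at most $\|W\|^{2l}$. The Efron–Stein inequality over rows then bounds the variance of this trace by $Cn$. So the first term of $\mathcal E$ is $O_{L^2}(n^{-1/2})$. The second has second moment at most $C\nu^2n$. Thus $\mathcal E=O_{L^2}(n^{-1/2})$.

For variables $\chi_u$ independent of the edges at $x$, and $j\ge2$, Rosenthal's inequality gives
$$\Big\|\sum_u(W_{xu}^2-\nu)\chi_u\Big\|_{L^j}\le C_jd^{-1/2}\max_u\|\chi_u\|_{L^j}.$$
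The claim (15) is trivial for $l=0$. Suppose it holds below $l$ for all bounded $S$. Applying the last inequality to both parts of each coefficient gives $[w^{l'}](1/\widetilde R_x^{(S)})\in\mathcal K_{l'}$ for all $l'\le l$. Inverting the series proves (15) for $l$.

Since $\widetilde R_x^{(S)}$ has constant term one, it follows that
$$R^{(S)}_{xx}-b_x=O_{L^2}(d^{-1/2}).\tag{16}$$

**Step 2: off-diagonal entries.** Define
$$\Pi^{(S)}_{xy}=\sum_{\mathfrak p}\prod_{e\in\mathfrak p}(tX_e)\prod_{u\in\mathfrak p}b_u,$$
where $\mathfrak p$ runs over self-avoiding paths from $x$ to $y$ that avoid $S$. Let $\mathbf e_x$ be a coordinate vector, and extend rows of minors by zero. Then
$$R^{(S)}_{x\cdot}=R^{(S)}_{xx}\Big(\mathbf e_x+t\sum_uW_{xu}R^{(Sx)}_{u\cdot}\Big),\qquad\Pi^{(S)}_{x\cdot}=b_x\Big(\mathbf e_x+t\sum_uW_{xu}\Pi^{(Sx)}_{u\cdot}\Big).$$
The coefficients of the first bracket have Euclidean norm at most $(1+\|W\|)^C$. Also, $\mathbb E\|\sum_uW_{xu}D_u\|_2^2=\nu\sum_u\mathbb E\|D_u\|_2^2$ for vectors $D_u$ independent of the edges at $x$.

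Subtract the two recursions and use (16). Induction on $l$ gives $\mathbb E\|[t^l](R_{x\cdot}-\Pi_{x\cdot})\|_2^2\le C/d$. By exchangeability, for a row $i$ and a column $j$,
$$R_{ij}=O_{L^2}(n^{-1/2}),\qquad R_{ij}-\Pi_{ij}=O_{L^2}\big((nd)^{-1/2}\big).\tag{17}$$

**Step 3: removing one entry.** For $e=(i,j)$, let a superscript $e$ mean that $X_e$ is set to zero. This matrix is independent of $X_e$ and has the law of $X$ given $\Omega_e=0$. That event has probability at least $1/2$, so (15) and (17) remain valid for it. The determinant lemma gives
$$F-F^e=-\log\big((1-\mathfrak a)^2-\mathfrak b\big),\qquad\mathfrak a=tX_eR^e_{ij},\qquad\mathfrak b=wX_e^2\widetilde R^e_i\widetilde R^e_j .$$

The right side is $-\log(1-\mathfrak b)+2\mathfrak a$ plus monomials divisible by $\mathfrak a^2$ or $\mathfrak a\mathfrak b$. Each such monomial contains $X_e^2R^e_{ij}$. By (17) and the moment bounds on $X_e$, these monomials contribute $O_{L^2}(n^{-1}d^{-1/2})$. Replacing $R^e_{ij}$ by $\Pi^e_{ij}$ in $2\mathfrak a$ has the same cost.

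Closing a path with the edge $e$ produces a cycle, so $tX_e\Pi^e_{ij}=\sum_{k\ge2}w^k(C_k-C_k^e)$. With $D_k=T_k-C_k$, we obtain
$$D_k-D_k^e=\sum_{l=1}^kX_e^{2l}\chi_{k-l}+O_{L^2}(n^{-1}d^{-1/2}).\tag{18}$$
Here $\chi_{k-l}=\frac1{2l}[w^{k-l}](\widetilde R^e_i\widetilde R^e_j)^l$ belongs to $\mathcal K_{k-l}$ and does not depend on $X_e$. The Efron–Stein inequality gives
$$\operatorname{Var}D_k\le\sum_e\mathbb E(D_k-D_k^e)^2\le C\sum_{l=1}^knd^{1-2l}\big(d^{l-k}+n^{-1}\big)+\frac Cd\le C\Big(\frac n{d^k}+\frac1d\Big).$$

Given $|X|$, the signs of the entries are independent. Neither $D_k^e$ nor the sum in (18) depends on the sign of $X_e$. The conditional Efron–Stein inequality therefore involves only the remainder in (18), and gives the bound $C/d$. ∎

### A.6 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* By Lemma 4.4,
$$S_{K,J}=\sum_{k=K+1}^J\vartheta_kC_k+o_P(1)$$
under $\mathbb P_0$, and by contiguity also under $\mathbb P_1$. By Lemma 4.2 its limiting laws are $N(0,\tau_{K,J}^2)$ and $N(\tau_{K,J}^2,\tau_{K,J}^2)$. This gives the level and the power.

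The polynomials $q_k$ have bounded coefficients. Extend $x\mapsto q_k(x^2)$ from $I_0$ as a uniformly Lipschitz function, and replace the indicator by a steep ramp lying below it. The resulting stable tests have asymptotic level at most $\alpha$ and power arbitrarily close to $\Phi(\tau_{K,J}-z_\alpha)$. Letting $J\to\infty$ and using Theorem 4.1 proves (4). ∎

*Proof of Theorem 4.3.* In (a), the matrices $A,A_1,\dots,A_\ell$ are exchangeable, which gives the level.

For (b), insert (16) into the definition of $b_x$. With $a=n/N$, this gives $b_1=1+aw+o(1)$ and $b_2=1+w/a+o(1)$ coefficientwise. Hence $t^2=w/(1+cw+w^2)+o(1)$. We also have the generating function
$$-\log(1-2yw+w^2)=\sum_{k\ge1}\frac2k\mathsf T_k(y)w^k .$$
It shows that, apart from the constant term, the coefficients of $q_k(x)-k^{-1}\mathsf T_k((x-c)/2)$ tend to zero.

Moreover, $2T_1=\|X\|_F^2=N(1+o_P(1))$ is a function of $|X|$. Expanding in the basis $1,q_1,\dots,q_J$ therefore writes $\widehat S_J(X)$ as a function of $|X|$ plus $\sum_{k=2}^J(\vartheta_k+o_P(1))T_k$, with coefficients that depend only on $|X|$. The second bound of Lemma 4.4 then gives, for some function $h_n$,
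$$\widehat S_J(X)=h_n(|X|)+\sum_{k=2}^J\vartheta_kC_k+o_P(1).$$

The law of a sign flip of $X$ is the $\mathbb P_0$-law of $X$ given $|X|$. By (6), and since $\ell\to\infty$, the Monte Carlo p-value of Algorithm 1 equals
$$1-\Phi\Big(\tau_{1,J}^{-1}\sum_{k=2}^J\vartheta_kC_k\Big)+o_P(1)$$
under $\mathbb P_0$. By contiguity the same holds under $\mathbb P_1$, where the sum converges in law to $N(\tau_{1,J}^2,\tau_{1,J}^2)$. The power therefore converges to $\Phi(\tau_{1,J}-z_\alpha)$. ∎
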